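# THE LIMITS OF ALMOST SURE OPTIMALITY IN THE CHOICE OF KERNEL ORDER

Claude

*Autonomous unpublished manuscript*

Hall and Marron studied cross-validatory choice of the bandwidth and order of a kernel density estimator. For bounded densities and logarithmically capped bandwidths, they showed that the resulting integrated squared error, the smallest integrated squared error and the smallest mean integrated squared error are almost surely asymptotically equivalent. We remove the cap and find exactly which square-integrable densities have this property. For their kernels of variable order and a bounded density with characteristic function $\phi$, cross validation is almost surely optimal if and only if $\log\log(1/\int_T^\infty|\phi|^2)=o(T)$. This includes all bounded densities having every exponential moment. In contrast, no rule for choosing among these kernels is almost surely optimal for all bounded densities having one prescribed exponential moment.

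*Key words and phrases.* Concentration function, cross validation, law of the iterated logarithm, nonparametric density estimation, variable-order kernel.

## 1. Introduction

Least-squares cross validation, due to Rudemo (1982) and Bowman (1984), selects the bandwidth of a fixed kernel in an asymptotically optimal way; see Hall (1983) and Stone (1984). Hall and Marron (1988, Theorem 4.1) proved that it can select the order of the kernel at the same time, with convergence almost sure. They assumed a bounded density and confined the bandwidth to $h\le(\log n)^{-4(1+\varepsilon)}$. This restriction excludes the best bandwidth in the very cases where high order is most useful. For the normal and Cauchy densities, the best bandwidths are of size $(\log n)^{-1/2}$ and $(\log n)^{-1}$. Hall and Marron also argued informally that cross validation must fail when the characteristic function has compact support. Their work leaves open where, between these two regimes, optimality is lost.

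Later work has mainly taken the form of oracle inequalities. Rigollet (2006), using a blockwise Stein rule, and Dalelane (2005), using cross validation, compared expected errors with the best obtainable from kernels with monotone Fourier transforms. That class is larger than ours. However, Dalelane's remainder, of order $n^{\delta-1}(\log n)^{5/2}$ for bounded densities, exceeds the smallest risk at the normal density. Lerasle, Magalhães and Reynaud-Bouret (2016) treated bounded densities and finite collections of kernels. Their remainder is of order at least $n^{-1}(\log n)^2$ when the exceptional probabilities are made summable. None of these results locates the boundary of almost sure optimality.

We locate it here. For square-integrable densities and unrestricted bandwidths, we give a necessary and sufficient condition for the two-part conclusion of Hall and Marron's theorem. For bounded densities, the condition is that the smallest mean integrated squared error (MISE) be of larger order than $n^{-1}\log\log n$. Roughly, the characteristic function must not decay doubly exponentially. For unbounded densities, the concentration function enters as well. When the sinc kernel is among the candidates and the density is bounded, we show that the cross-validated estimator itself ceases to be optimal at this threshold. We also show that no other selection rule is optimal throughout any fixed margin beyond the threshold.

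Several of our tools have precedents. The Fourier form of the criterion is taken from Hall and Marron. Birgé and Massart (1997) used Talagrand's inequality for model selection with square-integrable densities. Giné and Mason (2004) proved a law of the iterated logarithm for integrated squared error with nonrandom bandwidths. Iterated logarithms mark the limit of almost sure procedures in sequential testing [Farrell (1964)] and autoregressive order selection [Hannan and Quinn (1979)], and our lower bounds are in the spirit of Farrell's. Constructing one unfavorable density from infinitely many perturbations is a familiar device; compare Devroye (1983).

Section 2 describes the kernel families. Section 3 expresses the threshold for MISE in terms of the density, and Section 4 states the main results. All proofs are in Section 5.

## 2. The setting

Let $X_1,X_2,\ldots$ be independent with univariate density $f$ and characteristic function $\phi$. We assume throughout that $\int f^2<\infty$, since otherwise all our errors are infinite. Bandwidth and order are absorbed into one function $\kappa$ on $(0,\infty)$, and the estimator is

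$$
\hat f_\kappa(x)\equiv n^{-1}\sum_{j=1}^nK(x-X_j),\qquad K(x)\equiv\pi^{-1}\int_0^\infty\cos(tx)\kappa(t)\,dt .
$$

Hall and Marron considered the three families

$$
\kappa(t)=\exp\{-(ht)^p\},\qquad \kappa(t)=1_{\{ht<1\}},\qquad \kappa(t)=\min\{1,2(1-ht)_+\}. \tag{2.1}
$$

These give the kernels $K_p$ of variable order, the sinc kernel $K_\infty$ and the trapezoidal kernel $L$. We allow every $h>0$. In the first family $2\le p\le\infty$, with $p=\infty$ meaning the sinc kernel.

More generally, call a nonempty family $\mathcal K$ *regular* if:

(K1) every $\kappa\in\mathcal K$ is nonincreasing and integrable, with values in $[0,1]$;

(K2) for a constant $A\ge1$, $\int\kappa\le A\int\kappa^2$ for all $\kappa\in\mathcal K$;

(K3) the subgraphs $\{(t,y):y<\kappa(t)\}$ form a Vapnik–Chervonenkis (VC) class.

The families (2.1) are regular. The ratios $\int\kappa/\int\kappa^2$ are $2^{1/p}$, $1$ and $9/8$. In the first family, the parts of the subgraphs with $0<y<1$ are half-planes in the coordinates $(\log t,\log\log(1/y))$. In each of the other two, the subgraphs are nested. Finite unions of regular families are regular, and the bound $p\ge2$ may be replaced by any positive lower bound.

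Two functions describe the density:

$$
B(T)\equiv\int_T^\infty|\phi(t)|^2dt,\qquad Q(h)\equiv\sup_x\int_x^{x+h}f .
$$

The concentration function $Q$ is positive, continuous and nondecreasing. For $b,h>0$,

$$
Q(bh)\le(1+b)Q(h),\qquad Q(h)\le\Big(h\int f^2\Big)^{1/2}. \tag{2.2}
$$

In particular $Q(h)\ge hQ(1)/2$ for $h\le1$, so that $Q(h)\asymp h$ as $h\to0$ when $f$ is bounded. With the convention $\log\log(1/0)=\infty$, define

$$
\omega(f)\equiv\limsup_{T\to\infty}T^{-1}\log\log\{1/B(T)\}\in[0,\infty].
$$

## 3. MISE analysis

Put $\mathrm{ISE}(\kappa)\equiv\int(\hat f_\kappa-f)^2$ and $\mathrm{MISE}(\kappa)\equiv E\,\mathrm{ISE}(\kappa)$. Write $\mathrm{ISE}^*$ and $\mathrm{MISE}^*$ for their infima over $\mathcal K$, and let

$$
N_n\equiv\pi n\,\mathrm{MISE}^*.
$$

The condition that governs Section 4 is

$$
Q(1/N_n)\log\log n\to0\qquad\text{as }n\to\infty. \tag{3.1}
$$

For the families (2.1), it can be stated without reference to the kernels or the sample size.

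**THEOREM 3.1.** *Let $\mathcal K$ be regular and contain all dilations of a function that equals $1$ near the origin, as each family in* (2.1) *does. Then $N_n\asymp\inf_{T>0}\{T+nB(T)\}$, and* (3.1) *is equivalent to*

$$
Q(1/T)\log\log\{1/B(T)\}\to0\qquad\text{as }T\to\infty. \tag{3.2}
$$

*For bounded $f$,* (3.2) *is equivalent to $\omega(f)=0$.*

REMARK 3.1. By (2.2), condition (3.2) holds whenever $\log\log\{1/B(T)\}=o(T^{1/2})$. It therefore holds when $|\phi(t)|$ decays like a power of $t$, or like $\exp(-\beta t^\alpha)$ for any $\alpha,\beta>0$. The sufficient condition in Remark 4.1 of Hall and Marron (1988) requires $\alpha<1/4$.

REMARK 3.2. For unbounded densities, $Q(1/T)$ cannot be replaced by $1/T$. Let $T_1=2$ and $T_{k+1}=\exp\exp(T_k^{3/4})$, and take $\phi(t)$ proportional to $\sum_kT_k^{-2/3}(1-|t|/T_k)_+$. This defines a square-integrable mixture of Fejér densities. For $T\le T_{k+1}/2$ we have $B(T)\ge cT_{k+1}^{-1/3}$, and so $\omega(f)=0$. But $B(T_k)\le CT_{k+1}^{-1/3}$ and $Q(1/T_k)\ge cT_k^{-2/3}$, and so (3.2) fails.

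The index $\omega(f)$ can also be bounded using only the tails of $f$. Part (a) of the next result is a form of the classical uncertainty principle.

**THEOREM 3.2.** (a) *If $a>0$ and $\int e^{a|x|}f(x)\,dx<\infty$, then $\omega(f)\le\pi/a$.*

(b) *For each $c>0$ there is a bounded density $f_c$ with $\omega(f_c)=1/c$ and $\int e^{a|x|}f_c(x)\,dx<\infty$ for all $a<\pi c/2$.*

## 4. Cross validation

The cross-validatory criterion is

$$
\mathrm{CV}(\kappa)\equiv\int\hat f_\kappa^2-\frac2{n(n-1)}\sum_{j\ne k}K(X_j-X_k).
$$

A *selector* is a sequence of measurable maps from $(X_1,\ldots,X_n)$ into $\mathcal K\subset L^1(0,\infty)$. Let $\hat\kappa$ be any selector that minimizes CV over $\mathcal K$, either exactly or to within $n^{-2}$. Put $\mathrm{ISE}^+\equiv\mathrm{ISE}(\hat\kappa)$.

**THEOREM 4.1.** *Let $f$ be square integrable and $\mathcal K$ regular.*

(a) *If* (3.1) *holds, then*

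$$
\mathrm{ISE}^+/\mathrm{ISE}^*\to1\quad\text{and}\quad\mathrm{ISE}^*/\mathrm{MISE}^*\to1\qquad\text{almost surely}. \tag{4.1}
$$

*This remains true if all minimizations, including the one defining $N_n$, are over nonrandom subfamilies $\mathcal K_n\subset\mathcal K$.*

(b) *If* (3.1) *fails for the fixed family $\mathcal K$, then $\limsup\mathrm{ISE}^*/\mathrm{MISE}^*>1$ almost surely.*

*In particular, for each family in* (2.1)*, with no restriction on $h$,* (4.1) *holds if and only if* (3.2) *does.*

Part (b) concerns the second ratio in (4.1). The next theorem shows that the first ratio breaks down too.

**THEOREM 4.2.** *Let $\mathcal K$ be regular and contain the sinc kernel at every bandwidth, as the first two families in* (2.1) *do. If $f$ is square integrable and $\omega(f)>0$, then*

$$
\limsup\mathrm{ISE}^+/\mathrm{ISE}^*>1\qquad\text{almost surely}.
$$

*Hence, for bounded $f$, $\mathrm{ISE}^+/\mathrm{ISE}^*\to1$ almost surely if and only if $\omega(f)=0$.*

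For these families, cross validation is thus almost surely optimal at every bounded density whose exponential moments are all finite. No method achieves this under a single exponential moment.

**THEOREM 4.3.** *Let $\mathcal K$ be as in Theorem* 4.2*, and let $a>0$. For every selector $\tilde\kappa$ there is a bounded density $f$, with $\int e^{a|x|}f(x)\,dx<\infty$ and $\omega(f)\le\pi/a$, for which*

$$
P\{\limsup\mathrm{ISE}(\tilde\kappa)/\mathrm{ISE}^*>1\}>0 .
$$

REMARK 4.1. Suppose a family in (2.1) is restricted to $h\le h_n$, where $h_n\to0$. Then $N_n\ge c/h_n$ for large $n$, so (4.1) holds provided $Q(h_n)\log\log n\to0$. It suffices that $h_n=o(1/\log\log n)$ for bounded $f$, and that $h_n=o\{(\log\log n)^{-2}\}$ for square-integrable $f$. This contains the theorem of Hall and Marron for these families.

REMARK 4.2. Lemmas 5.1 and 5.2, with $\nu=\varepsilon N_n$ and $R=N_n$, show that both ratios converge to $1$ in probability whenever $N_n\to\infty$. For the families (2.1), this holds exactly when $\phi$ does not have compact support. At the densities $f_c$, cross-validatory choice of $(h,p)$ is therefore optimal in probability but not almost surely. Compactly supported $\phi$ have $\omega(f)=\infty$, so Theorem 4.2 confirms, in the almost sure sense, the failure that Hall and Marron anticipated.

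REMARK 4.3. Among bounded densities, cross validation succeeds on $\{\omega=0\}$, and no selector succeeds on all of $\{\omega\le\varepsilon\}$ for any $\varepsilon>0$. Theorem 4.3 does not prevent a selector from succeeding at a particular density with $\omega>0$.

REMARK 4.4. The joint statement (4.1) is characterized for all square-integrable densities and all regular families. Its first half alone is characterized only for bounded densities and families containing the sinc kernel. We do not claim that (3.2) is necessary for the first half in other cases.

## 5. Proofs

For complex functions on $(0,\infty)$, put $\langle u,v\rangle\equiv\mathrm{Re}\int_0^\infty u\bar v$ and $\|u\|^2\equiv\langle u,u\rangle$. A subscript $T$ restricts the integral to $(0,T)$. The letters $C$ and $c$ denote positive constants that may change from line to line. Let $\hat\phi$ be the empirical characteristic function, and write

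$$
Y_j(t)\equiv e^{itX_j}-\phi(t),\quad S_n\equiv\sum_{j\le n}Y_j,\quad \zeta\equiv n^{-1/2}S_n,\quad\theta\equiv n^{1/2}\phi,\quad m\equiv1-\kappa,\quad q(T)\equiv Q(1/T).
$$

By Parseval's identity,

$$
\begin{aligned}
I(\kappa)&\equiv\pi n\,\mathrm{ISE}(\kappa)=\|\kappa\zeta-m\theta\|^2,\\
M(\kappa)=M_n(\kappa)&\equiv\pi n\,\mathrm{MISE}(\kappa)=\|\kappa\|^2-\|\kappa\phi\|^2+\|m\theta\|^2 .
\end{aligned} \tag{5.1}
$$

Let $I^*\equiv\inf I$. For a fixed family, $N_n=\inf M_n$ is nondecreasing in $n$. Also

$$
\|m\theta\|^2\le M(\kappa)\le\|\kappa\|^2+\|m\theta\|^2\le M(\kappa)+\|\phi\|^2, \tag{5.2}
$$

and by (K1) and (K2),

$$
\kappa(t)^2\le\|\kappa\|^2/t,\qquad\kappa(t)\le A\|\kappa\|^2/t. \tag{5.3}
$$

The random suprema and infima below are of continuous functionals on separable spaces, so they may be taken over countable sets.

**PROOF OF THEOREM 3.1.** Put $N_n'\equiv\inf_T\{T+nB(T)\}$. A suitable dilation of the given function equals $1$ on $(0,T)$ and has $M\le CT+nB(T)$. Hence $N_n\le CN_n'$.

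Conversely, pointwise minimization gives $M_n\ge M_1\ge\int|\phi|^2(1-|\phi|^2)>0$. By (5.3), $m\ge\frac12$ beyond $T=4\|\kappa\|^2$. For this $T$, (5.2) gives $T+nB(T)\le4(M+\|\phi\|^2)\le CM$. Thus $N_n\asymp N_n'$, and by (2.2) we may use $N_n'$ in (3.1).

If $B$ vanishes somewhere, then $N_n'$ is bounded and both (3.1) and (3.2) fail. Suppose therefore that $B>0$.

Assume (3.1). For large $T$, take $n=\lfloor1/B(T)\rfloor$. Then $N_n'\le2T$, so $q(T)\le3q(N_n')$, and (3.2) follows.

Assume (3.2), and put $T=N_n'$. Then $B(2T)\le2T/n$, which forces $T\to\infty$. Along those $n$ with $T\ge n^{1/2}$, (3.1) follows from (2.2). For the other large $n$, $1/B(2T)\ge n^{1/2}/2$, and so

$$
q(T)\log\log n\le6q(2T)\log\log\{1/B(2T)\}\to0 .
$$

The last assertion holds because $Q(h)\asymp h$ for bounded $f$. ∎

**PROOF OF THEOREM 3.2.** (a) The function $\phi$ is bounded and continuous on the strip $0\le\mathrm{Im}\,z\le a$, it is analytic inside, and $\phi(ia/2)>0$. The logarithm of its modulus is majorized by the Poisson integral of its boundary values. Hence

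$$
\log\phi(ia/2)\le\int_{-\infty}^\infty\frac{\log|\phi(t)|}{2a\cosh(\pi t/a)}\,dt+C .
$$

The integrand is nonpositive, so $\int_T^{T+1}\log|\phi|\ge-Ce^{\pi T/a}$. Jensen's inequality now gives $B(T)\ge\exp(-Ce^{\pi T/a})$.

(b) Let $f_c$ be proportional to $v^2$, where $v$ is the real function

$$
v(x)\equiv\int_{-\infty}^\infty e^{-itx}\exp\{-\cosh(2t/c)\}\,dt .
$$

Shifting the line of integration gives $v(x)=O(e^{-b|x|})$ for every $b<\pi c/4$. This proves boundedness and the moment condition. By the convolution theorem, the characteristic function of $f_c$ is proportional to $\int_{-\infty}^\infty\exp(-y\cosh u)\,du$, where $y=2\cosh(t/c)$. This integral lies between $2e^{-2y}$ and $Ce^{-y}$. Therefore $\log\{1/B(T)\}\asymp e^{T/c}$. ∎

We turn to the sufficiency part of Theorem 4.1. Let $\mathcal W$ consist of the zero function and the functions $\kappa^2$, $m$ and $m^2$, for $\kappa\in\mathcal K$. Monotone transformations and finite unions preserve the VC property, so the subgraphs of $\mathcal W$ have finite VC dimension, at most $d$ say. For bounded measurable nonrandom $\chi$, put

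$$
Z(T,\chi)\equiv\sup\{|\langle\zeta,w\chi\rangle_T|:w\in\mathcal W,\ \|w\chi\|_T^2\le T\}.
$$

For $0<\varepsilon<1$, let $\mathcal T\equiv\{(1+\varepsilon)^j:j\ge0\}$. For $\nu\ge1$, let $G(\varepsilon,\nu,\chi)$ be the event that

$$
\big|\|\zeta\|_T^2-T\big|\le\varepsilon T\quad\text{and}\quad Z(T,\chi)\le\varepsilon T \tag{5.4}
$$

for all $T\in\mathcal T$ with $T\ge\nu$.

**LEMMA 5.1.** *There are constants $C$ and $\gamma\in(0,\frac14]$, depending only on $\mathcal K$ and an upper bound for $\int f^2$, such that for all $n$, $\chi$ and $T\ge1$,*

$$
E\big|\|\zeta\|_T^2-T\big|+EZ(T,\chi)\le CT^{1-\gamma}.
$$

*Consequently $P\{G(\varepsilon,\nu,\chi)\}\ge1-C\varepsilon^{-2}\nu^{-\gamma}$.*

PROOF. We first show that for $u\in L^2(0,T)$,

$$
|\langle Y_1,u\rangle_T|\le2T^{1/2}\|u\|_T,\qquad E\langle Y_1,u\rangle_T^2\le6\pi Tq(T)\|u\|_T^2 . \tag{5.5}
$$

The first bound is immediate. For the second we use the large sieve argument of Gallagher (1967). Put $F(x)\equiv\int_0^Te^{itx}\bar u(t)\,dt$. On an interval $J$ of length $1/T$,

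$$
\sup_J|F|^2\le T\int_J|F|^2+2\int_J|FF'| .
$$

Multiply by $P(X_1\in J)\le q(T)$ and sum over a partition of the line. Since $\int|F|^2=2\pi\|u\|_T^2$ and $\int|F'|^2\le2\pi T^2\|u\|_T^2$, we get $E|F(X_1)|^2\le6\pi Tq(T)\|u\|_T^2$. This proves (5.5).

Next,

$$
\|\zeta\|_T^2=n^{-1}\sum_j\|Y_j\|_T^2+n^{-1}\sum_{j\ne k}\langle Y_j,Y_k\rangle_T .
$$

The first term differs from $T$ by at most $2T^{1/2}\|\phi\|+\|\phi\|^2$. By (5.5) and (2.2), the second has mean square at most $2E\langle Y_1,Y_2\rangle_T^2\le12\pi T^2q(T)\le CT^{3/2}$. Thus $E|\|\zeta\|_T^2-T|\le CT^{3/4}$.

To bound $Z$, fix $0<\tau\le1$. For $u=w\chi$ with $\|u\|_T^2\le T$, let $u^\tau$ have the same argument as $u$ and modulus $\min(|u|,\tau^{-2})$. The subset of $(0,T)$ where $u\ne u^\tau$ has measure at most $\tau^4T$. Hölder's inequality gives

$$
|\langle\zeta,u-u^\tau\rangle_T|\le T^{1/2}(\tau^4T)^{1/4}\Big(\int_0^T|\zeta|^4\Big)^{1/4}.
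$$

The right side does not depend on $u$. Its mean is at most $C\tau T$, because $E|\zeta(t)|^4\le C$.

The functions $\min(w|\chi|,\tau^{-2})$ have subgraphs of VC dimension at most $d$. A class with this property and envelope $H$ is covered by $C_d\,s^{-2d}$ balls of radius $sH$, for $0<s\le1$, in $L^2$ of any probability measure [van der Vaart and Wellner (1996), Theorem 2.6.7]. Apply this to the uniform measure on $(0,T)$. The functions $u^\tau$ then have a $\tau T^{1/2}$-net in $\|\cdot\|_T$ consisting of at most $C\tau^{-6d}$ of their number.

Each member $u^\tau$ of the net satisfies $E|\langle\zeta,u^\tau\rangle_T|\le CT^{3/4}$, by (5.5). Passing to the net costs at most $\tau T^{1/2}\|\zeta\|_T$, whose mean is at most $\tau T$. Hence

$$
EZ(T,\chi)\le CT(\tau+\tau^{-6d}T^{-1/4}).
$$

Take $\tau=T^{-\gamma}$ with $\gamma=1/(24d+4)$. The last assertion follows on summing Markov's inequality over $\mathcal T$. ∎

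**LEMMA 5.2.** *There are constants $\varepsilon_0$ and $C$, depending only on $A$, with the following property. Let $\varepsilon\le\varepsilon_0$, $\nu\ge\max(1,\|\phi\|^2)$, $R\ge\nu/\varepsilon$ and $\eta\equiv C\varepsilon^{1/4}$.*

(a) *On $G(\varepsilon,\nu,\chi)$, for all $\kappa,\kappa'\in\mathcal K$ with $\|\kappa\|^2,\|\kappa'\|^2\le R$, each of the following is at most $\eta R$ in absolute value:*

(i) $\int\kappa(|\zeta|^2-1)$ *and* $\int\kappa^2(|\zeta|^2-1)$;

(ii) $\langle\kappa\zeta,m\chi\rangle$ *and* $\langle\zeta,(\kappa-\kappa')\chi\rangle$*, provided $\|m\chi\|^2,\|m'\chi\|^2\le R$, where $m'=1-\kappa'$;*

(iii) $\langle\kappa\zeta,\kappa\chi\rangle$*, provided $\|\kappa\chi\|^2\le R$.*

(b) *If $n\ge1/\varepsilon$, then on $G(\varepsilon,\nu,\theta)$,*

$$
|I(\kappa)-M(\kappa)|\le\eta\{M(\kappa)+R\}\ \text{ for all }\kappa\in\mathcal K,\qquad I(\hat\kappa)\le N_n+\eta(N_n+R).
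$$

*Here $\hat\kappa$ and $N_n$ may refer to any subfamily of $\mathcal K$.*

PROOF. (a) Take $\varepsilon_0\le1/16$. Since $\|\zeta\|_T$ is monotone in $T$, (5.4) gives

$$
\big|\|\zeta\|_T^2-T\big|\le3\varepsilon T+4\nu\qquad\text{for every }T>0.
$$

For $i=1,2$, write $\kappa^i=\int_0^11_{\{\kappa^i>y\}}dy$. The level sets are intervals starting at zero. So the integrals in (i) are bounded by $3\varepsilon\int\kappa^i+4\nu\le C\varepsilon R$.

Choose $T\in\mathcal T$ between $\varepsilon^{-1/2}R$ and $2\varepsilon^{-1/2}R$, and split the integrals in (ii) and (iii) at $T$. Since $\kappa m=m-m^2$ and $\kappa-\kappa'=m'-m$, each integral over $(0,T)$ is bounded by $2Z(T,\chi)\le4\varepsilon^{1/2}R$.

Beyond $T$, (5.3) gives $\kappa\le\frac12$ and $\kappa\le A\varepsilon^{1/2}$. By (i) and (K2),

$$
\int_T^\infty\kappa^2|\zeta|^2\le A\varepsilon^{1/2}\int\kappa|\zeta|^2\le C\varepsilon^{1/2}R,
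$$

and likewise for $\kappa'$. In case (ii), $\int_T^\infty|\chi|^2\le4\|m\chi\|^2\le4R$. In case (iii), $\|\kappa\chi\|^2\le R$. The Cauchy–Schwarz inequality therefore bounds each integral over $(T,\infty)$ by $C\varepsilon^{1/4}R$.

(b) Put $D\equiv\pi n(\mathrm{CV}-\mathrm{ISE})$. We have

$$
\pi\,\mathrm{CV}(\kappa)=\int\kappa^2|\hat\phi|^2-\frac2{n-1}\int\kappa(n|\hat\phi|^2-1),
$$

and hence

$$
D(\kappa)=-\|\theta\|^2-2\langle\zeta,\kappa\theta\rangle-2\int\kappa(|\zeta|^2-1)+\frac2{n-1}\int\kappa-\frac{2n}{n-1}\int\kappa|\hat\phi|^2 .
$$

Note that $\int\kappa|\hat\phi|^2\le2\|\phi\|^2+2n^{-1}\int\kappa|\zeta|^2$ and $\|\phi\|^2\le\varepsilon R$. By (5.2), we may apply (a) with $\chi=\theta$ and with $M(\kappa)+M(\kappa')+R$ in place of $R$. For some $\eta_1=C\varepsilon^{1/4}$, this gives

$$
|I(\kappa)-M(\kappa)|\le\eta_1\{M(\kappa)+R\},\qquad|D(\kappa)-D(\kappa')|\le\eta_1\{M(\kappa)+M(\kappa')+R\},
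$$

where for the first inequality we take $\kappa'=\kappa$.

For every competitor $\kappa$, we have $I(\hat\kappa)\le I(\kappa)+D(\kappa)-D(\hat\kappa)+\pi/n$. Therefore

$$
(1-2\eta_1)M(\hat\kappa)\le(1+2\eta_1)M(\kappa)+4\eta_1R .
$$

Choose $\varepsilon_0$ so that $\eta_1\le\frac18$. Take the infimum over $\kappa$, and apply the bound for $|I-M|$ at $\hat\kappa$. ∎

**LEMMA 5.3.** *For each $\varepsilon\in(0,1)$ there is $\Gamma>0$ such that, with*

$$
\nu_n\equiv\inf\{T\ge1:q(T)\le1/(\Gamma\log\log n)\},
$$

*the event $G(\varepsilon,\nu_n,n^{1/2}\phi)$ occurs for all large $n$, almost surely.*

PROOF. By Lemma 5.1, the probability that (5.4) fails for some $T\ge n^{2/\gamma}$ in $\mathcal T$ is $O(n^{-2})$. Only smaller $T$ need further attention.

Fix $\beta\in(0,\frac12)$ and put $n_k\equiv\lceil(1+\beta)^k\rceil$, so that $n_{k+1}-n_k\le2\beta n_k$ for large $k$. There are $O(k)$ points $T\in\mathcal T$ with $\nu_{n_k}\le T\le n_{k+1}^{2/\gamma}$. For each of them, define the seminorms

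$$
\psi_1(v)\equiv T^{-1/2}\|v\|_T,\qquad\psi_2(v)\equiv T^{-1}\sup\{|\langle v,wn_k^{1/2}\phi\rangle_T|:w\in\mathcal W,\ n_k\|w\phi\|_T^2\le T\}.
$$

Then $\psi_2\le\psi_1$ and $E\psi_1(S_r)\le r^{1/2}$. By (5.5), each $\psi_i(S_r)$ is a supremum of absolute sums of $r$ independent centered variables, bounded by $2$ and with variances at most $6\pi q(T)$.

Talagrand's (1996) inequality, in the two-sided form of Massart (2000), states in this situation that for every $x>0$, with probability at least $1-2e^{-x}$,

$$
|\psi_i(S_r)-E\psi_i(S_r)|\le\beta E\psi_i(S_r)+C\{rq(T)x\}^{1/2}+Cx/\beta,
$$

where $C$ is absolute. Take $x\equiv c_\beta\min\{1/q(T),n_k^{1/2}\}$. For small enough $c_\beta>0$, the right side is at most $2\beta n_k^{1/2}$ for every $r\le n_k$.

Since $\nu_n\to\infty$, Lemma 5.1 now shows that for large $k$, except with probability $4e^{-x}$,

$$
|\psi_1(S_{n_k})-n_k^{1/2}|\le3\beta n_k^{1/2},\qquad\psi_2(S_{n_k})\le3\beta n_k^{1/2}.
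$$

Also $P\{\psi_1(S_r)>4(\beta n_k)^{1/2}\}\le2e^{-x}$ for each $r\le2\beta n_k$. Etemadi's (1985) inequality,

$$
P\Big\{\max_{r\le s}\psi_1(S_r)>3y\Big\}\le3\max_{r\le s}P\{\psi_1(S_r)>y\},
$$

then gives

$$
\max_{n_k\le n\le n_{k+1}}\psi_1(S_n-S_{n_k})\le12(\beta n_k)^{1/2}
$$

except with probability $6e^{-x}$.

For $n_k\le n\le n_{k+1}$ we have

$$
\|\zeta\|_T^2=Tn^{-1}\psi_1(S_n)^2,\qquad Z(T,n^{1/2}\phi)\le2^{1/2}Tn^{-1/2}\psi_2(S_n).
$$

Except with probability $10e^{-x}$, both left sides in (5.4) are therefore at most $C\beta^{1/2}T$ throughout the block, with $C$ absolute. Choose $\beta$ so that $C\beta^{1/2}\le\varepsilon$, and then put $\Gamma=3/c_\beta$. This makes $e^{-x}=O(k^{-3})$, so the exceptional probability for block $k$ is $O(k^{-2})$. The Borel–Cantelli lemma completes the proof. ∎

**PROOF OF THEOREM 4.1(a).** Fix $\varepsilon\le\varepsilon_0$. By (3.1) and (2.2), $N_n\to\infty$ and $q(\varepsilon N_n)\log\log n\to0$. Hence $\nu_n\le\varepsilon N_n$ for large $n$. Apply Lemma 5.3, and Lemma 5.2(b) with $R=N_n$. Almost surely, for all large $n$,

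$$
(1-C\varepsilon^{1/4})N_n\le I^*\le I(\hat\kappa)\le(1+C\varepsilon^{1/4})N_n .
$$

Let $\varepsilon\to0$ through a sequence. Monotonicity of $N_n$ was not used, so the argument covers subfamilies $\mathcal K_n$. ∎

The negative results rest on a change of measure. Let $f^\circ\le2f$ be a density. A superscript $\circ$ marks quantities defined with $f^\circ$ in place of $f$. Thus $I$ and $I^\circ$ measure the distance of the same estimator from $f$ and from $f^\circ$. Put $\delta\equiv n^{1/2}(\phi^\circ-\phi)$.

**LEMMA 5.4.** *Let the sample be drawn from $f^\circ$. Suppose that $R\le n$ and that, for a fixed $C_1$, $\|\kappa\delta\|^2\le C_1(\|\kappa\|^2+R)$ for all $\kappa\in\mathcal K$. As $R\to\infty$, with probability tending to $1$,*

$$
I(\kappa)=\|\kappa\|^2+\|\kappa\delta-m\theta\|^2+o\{M(\kappa)+R\}, \tag{5.6}
$$

$$
I^\circ(\kappa)=M^\circ(\kappa)+o\{M^\circ(\kappa)+R\},\qquad I^\circ(\hat\kappa)\le N_n^\circ+o(N_n^\circ+R). \tag{5.7}
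$$

*The error bounds are nonrandom and uniform in $\kappa$. They and the probability bound are uniform in $n$ and $f^\circ$.*

PROOF. Take $\varepsilon=R^{-\gamma/4}$ and $\nu=\varepsilon R$. Apply Lemma 5.1 to $f^\circ$ and $\zeta^\circ=\zeta-\delta$, with $\chi=\theta$, $\delta$ and $\theta^\circ$. The three events hold together with probability at least $1-CR^{-\gamma/4}$. Lemma 5.2(b) gives (5.7). For (5.6), expand

$$
I(\kappa)=\|\kappa\zeta^\circ\|^2+2\langle\kappa\zeta^\circ,\kappa\delta\rangle-2\langle\kappa\zeta^\circ,m\theta\rangle+\|\kappa\delta-m\theta\|^2,
$$

and use Lemma 5.2(a) with $(C_1+1)\{M(\kappa)+2R\}$ in place of $R$. ∎

We next choose many well-separated sample sizes near which $N_n$ is almost constant. Let $n_*\to\infty$ through a sequence along which

$$
N_{n_*}=O(\ell^2),\qquad\ell\equiv\log\log n_* . \tag{5.8}
$$

Put $\rho\equiv\lceil\ell^4\rceil$. Let $\mathcal N$ be the set of powers $n$ of $\rho$ in $[\rho n_*^{1/2},n_*/\rho]$ that satisfy

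$$
N_{n\rho}\le N_{n/\rho}+1 . \tag{5.9}
$$

The number of powers in this interval is asymptotic to $\log n_*/(2\log\rho)$. By monotonicity, at most $2N_{n_*}$ of them violate (5.9). So $|\mathcal N|\ge(\log n_*)^{1/2}$ for large $n_*$. In arguments involving $\mathcal N$, limits are taken as $n_*\to\infty$, uniformly in $n\in\mathcal N$.

**LEMMA 5.5.** *For $n\in\mathcal N$, let $g_n$ satisfy*

$$
|g_n|\le1,\qquad\int g_nf=0,\qquad n\int g_n^2f\le\ell/4. \tag{5.10}
$$

*Let $P_n$ denote sampling from $(1+g_n)f$, and let $P$ denote sampling from $f$. If the events $\mathcal E_n$ depend only on $X_1,\ldots,X_n$, then*

$$
P\Big(\bigcup_{n\in\mathcal N}\mathcal E_n\Big)\ge\min_{n\in\mathcal N}P_n(\mathcal E_n)-o(1).
$$

PROOF. Put $\Lambda_n\equiv\prod_{j\le n}\{1+g_n(X_j)\}$, and let $\bar\Lambda$ be the average of $\Lambda_n$ over $\mathcal N$. Then $E\Lambda_n=1$ and $E\Lambda_n^2\le e^{\ell/4}=(\log n_*)^{1/4}$. For $n<n'$ in $\mathcal N$, the Cauchy–Schwarz inequality gives

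$$
E\Lambda_n\Lambda_{n'}=\Big(1+\int g_ng_{n'}f\Big)^n\le\exp(\ell\rho^{-1/2}/4)=1+o(1).
$$

Hence $E(\bar\Lambda-1)^2\to0$. Writing $\mathcal E$ for the union, we obtain

$$
P(\mathcal E)\ge E(\bar\Lambda1_{\mathcal E})-o(1)\ge|\mathcal N|^{-1}\sum_{n\in\mathcal N}P_n(\mathcal E_n)-o(1).\qquad∎
$$

**PROOF OF THEOREM 4.1(b).** *Case 1: $N_n\to\infty$.* There is $c_0\in(0,\frac12]$ such that $q(N_{n_*})\ge c_0/\ell$ for infinitely many $n_*$. By (2.2), condition (5.8) holds along this sequence.

For $n\in\mathcal N$, write $N=N_n$ and $T=N/4$, so that $q(T)\ge c_0/\ell$. Let $J$ be an interval of length $1/T$ and probability $q(T)$. With $\alpha\equiv c_0^{1/2}/2$, define

$$
g_n\equiv\pm\alpha n^{-1/2}\{1_J/q(T)-1\},\qquad f^\circ\equiv(1+g_n)f .
$$

For either sign, (5.10) holds when $n_*$ is large.

We have $\delta=\pm\alpha(\phi_J-\phi)$, where $\phi_J$ is the characteristic function of $f$ conditioned on $J$. Thus $|\delta|\le2\alpha$, and so $\|\kappa\delta\|^2\le\|\kappa\|^2/2$. On $(0,T)$ we have $|\phi_J|\ge\cos\frac12>\frac34$. Hence $\|\delta\|_T^2\ge\alpha^2T/4$ for large $n_*$.

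Let $\Delta_t(z)$ be the distance from $z\in\mathbb C$ to the ray $\{y\phi(t):y\ge0\}$. At least one of $\Delta_t(z)$ and $\Delta_t(-z)$ equals $|z|$. We may therefore choose the sign of $g_n$ so that

$$
\int_0^T\Delta_t\{\delta(t)\}^2dt\ge\tfrac12\|\delta\|_T^2\ge\alpha^2N/32 . \tag{5.11}
$$

Work on the event of Lemma 5.4, with $R=N$. For every $\kappa$,

$$
\|\kappa\|^2+\|\kappa\delta-m\theta\|^2\ge\|\kappa\|^2+\tfrac12\|m\theta\|^2-\|\kappa\delta\|^2\ge\tfrac12M(\kappa).
$$

So (5.6) gives $I(\kappa)\ge3N$ whenever $M(\kappa)>8N$.

Now suppose $M(\kappa)\le8N$. By (5.8) and (5.9),

$$
\|\kappa\|^2\ge M_{n/\rho}(\kappa)-\|m\theta\|^2/\rho\ge N-1-8N/\rho\ge N-2 .
$$

By (K2), the set where $\kappa\le1/(2A)$ contributes at most half of $\|\kappa\|^2$. Its complement is thus an initial interval of length at least $\|\kappa\|^2/2\ge T$. On $(0,T)$ we therefore have

$$
|\kappa\delta-m\theta|\ge\kappa\,\Delta_t(\delta)\ge\Delta_t(\delta)/(2A).
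$$

Together with (5.6) and (5.11), this gives $I(\kappa)\ge N+\alpha^2N/(128A^2)-o(N)$.

Consequently the event $\mathcal E_n\equiv\{I^*/N_n\ge1+\alpha^2/(200A^2)\}$ has $P_n$-probability tending to $1$. By Lemma 5.5, and because $\min\mathcal N\to\infty$, it occurs infinitely often with $P$-probability $1$.

*Case 2: $N_n$ is bounded.* Choose $t_0>0$ with $|\phi|\ge\frac12$ on $[0,2t_0]$. Almost surely $\hat\phi\to\phi$ uniformly on that interval.

If $\kappa(t_0)\le\frac12$, then $|\kappa\hat\phi-\phi|\ge\frac14-o(1)$ on $[t_0,2t_0]$. So $I(\kappa)\ge cn$ for large $n$, uniformly in such $\kappa$.

If $\kappa(t_0)>\frac12$, then, since $m\theta\bar\phi$ is real,

$$
I(\kappa)\ge\frac14\int_0^{t_0}\{\mathrm{Im}(\zeta\bar\phi)\}^2\ge\frac1{4t_0n}\Big\{\sum_{j\le n}y(X_j)\Big\}^2,\qquad y(x)\equiv\int_0^{t_0}\mathrm{Im}\{e^{itx}\bar\phi(t)\}\,dt .
$$

The function $y$ is bounded, real analytic and not identically zero, being the Fourier transform of a nonzero integrable function with compact support. Hence $y(X_1)$ has positive variance, and its mean is zero. The classical law of the iterated logarithm gives $\limsup I^*=\infty$ almost surely.

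The final assertion of the theorem follows from Theorem 3.1. ∎

The last lemma produces a pair of densities for which no single estimator in the family is nearly best for both.

**LEMMA 5.6.** *Let $\mathcal K$ be as in Theorem* 4.2*, and suppose $\omega(f)>1/C_0$, where $0<C_0<\infty$. Then $N_{n_*}\le C_0\ell$ for infinitely many $n_*$. Along this sequence, for $n\in\mathcal N$, put*

$$
\sigma\equiv\|\phi\|^2/8,\qquad t_j\equiv N_n+j\sigma\ell/24,\qquad H_-\equiv N_n+\sigma\ell/7,\qquad H_+\equiv N_n+\sigma\ell/5,
$$

$$
g_n(x)\equiv\{\ell/(4n)\}^{1/2}\{\cos(t_2x)-\mathrm{Re}\,\phi(t_2)\},\qquad f^\circ\equiv(1+g_n)f .
$$

*For large $n_*$, condition* (5.10) *holds, $\omega(f^\circ)\ge\omega(f)$, and*

$$
H_+/H_-\ge1+2\sigma/(35C_0+5\sigma). \tag{5.12}
$$

*With $P_n$-probability tending to $1$,*

$$
I^*\le H_-,\qquad I^\circ(\hat\kappa)\le H_-,\qquad\max\{I(\kappa),I^\circ(\kappa)\}\ge H_+\ \text{ for all }\kappa\in\mathcal K. \tag{5.13}
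$$

PROOF. The sinc kernel gives $N_n\le T+nB(T)$ for every $T$. If $B$ vanishes somewhere, the first assertion is clear. Otherwise take $n_*=\lfloor1/B(T)\rfloor$ along a sequence of $T$ realizing the limit superior that defines $\omega(f)$.

Properties (5.10) and (5.12) are immediate. Moreover

$$
\delta(t)=\tfrac14\ell^{1/2}\{\phi(t-t_2)+\phi(t+t_2)-2\phi(t)\,\mathrm{Re}\,\phi(t_2)\}.
$$

This shows that $B^\circ(T)\le CB(T-t_2)$ for $T>t_2$, and hence $\omega(f^\circ)\ge\omega(f)$.

Since $t_2\to\infty$, the last two terms in braces tend to zero in $L^2(0,\infty)$. Since also $t_2-t_1=t_3-t_2\to\infty$, we obtain

$$
\|\delta\|^2=\sigma\ell+o(\ell),\qquad\int_{(0,t_1)\cup(t_3,\infty)}|\delta|^2=o(\ell). \tag{5.14}
$$

Write $N=N_n$, so that $N\le C_0\ell$. By (5.9), some $\kappa_0\in\mathcal K$ has $M_{n\rho}(\kappa_0)\le N+2$. By (5.2), $\|\kappa_0\|^2\le N+O(1)$. Hence (5.3) gives $\kappa_0\le1-c$ beyond $t_1$, with $c>0$ independent of $n$. Therefore

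$$
nB(t_1)\le c^{-2}(N+2)/\rho\to0 . \tag{5.15}
$$

Splitting the integral at $t_1$, we deduce from (5.14) and (5.15) that

$$
\int|\delta|\,|m\theta|\le\|\delta\|_{t_1}\|m\theta\|+\|\delta\|\{nB(t_1)\}^{1/2}=o\{M(\kappa)+\ell\},
$$

uniformly in $\kappa$. This bounds the cross terms in both $\|\kappa\delta-m\theta\|^2$ and $\|m(\theta+\delta)\|^2$. On the event of Lemma 5.4, with $R=\ell$, it follows that

$$
\begin{aligned}
I(\kappa)&=M(\kappa)+\|\kappa\delta\|^2+o\{M(\kappa)+\ell\},\\
I^\circ(\kappa)&=M(\kappa)+\|m\delta\|^2+o\{M(\kappa)+\ell\}.
\end{aligned}
$$

The second expansion holds for $M^\circ(\kappa)$ as well.

Taking $\kappa=1_{(0,t_1)}$ gives $I^*\le t_1+o(\ell)$. Taking $\kappa=1_{(0,t_3)}$ gives $N_n^\circ\le t_3+o(\ell)$, and then (5.7) gives $I^\circ(\hat\kappa)\le t_3+o(\ell)$. As $t_3=N+\sigma\ell/8$, the first two parts of (5.13) follow.

Finally, $\|\kappa\delta\|+\|m\delta\|\ge\|\delta\|$ and $M(\kappa)\ge N$ for every $\kappa$. Thus $\max(I,I^\circ)\ge N+\sigma\ell/4-o(\ell)$, which proves the third part. ∎

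**PROOF OF THEOREM 4.2.** Choose $C_0$ with $\omega(f)>1/C_0$. On the event (5.13) we have $I^\circ(\hat\kappa)<H_+$. Hence $I(\hat\kappa)\ge H_+$, while $I^*\le H_-$. By (5.12) and Lemma 5.5,

$$
\mathrm{ISE}^+/\mathrm{ISE}^*\ge1+2\sigma/(35C_0+5\sigma)
$$

infinitely often, almost surely. For bounded $f$ with $\omega(f)=0$, convergence follows from Theorems 3.1 and 4.1(a). ∎

**PROOF OF THEOREM 4.3.** Fix $c>2a/\pi$, and let $\mathcal F$ be the set of densities lying between $f_c/2$ and $2f_c$. By Theorem 3.2, every member of $\mathcal F$ is bounded, has the required exponential moment, and has $\omega\le\pi/a$. Suppose that $\mathrm{ISE}(\tilde\kappa)/\mathrm{ISE}^*\to1$ almost surely at every $f\in\mathcal F$.

Take $C_0=2c$. The constant $\sigma$ is bounded away from zero on $\mathcal F$. So the right side of (5.12) is at least $1+2\lambda$, for some $\lambda>0$ not depending on $f\in\mathcal F$.

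Let $f\in\mathcal F$ have $\omega(f)\ge1/c$, and apply Lemma 5.6 to it. Put

$$
\mathcal E_n\equiv\{I(\tilde\kappa)\ge H_+,\ I^*\le H_-\}.
$$

Almost sure optimality at $f$ implies $P(\bigcup_{n\in\mathcal N}\mathcal E_n)\to0$. Lemma 5.5 then gives $\min_{n\in\mathcal N}P_n(\mathcal E_n)\to0$. By (5.13), there are therefore arbitrarily large $n$, with $\sup|g_n|$ arbitrarily small, such that $f^\circ=(1+g_n)f$ satisfies $\omega(f^\circ)\ge1/c$ and

$$
P_n\{I^\circ(\tilde\kappa)\ge H_+,\ \inf I^\circ\le H_-\}\ge\tfrac34 . \tag{5.16}
$$

For this fixed $n$, the conclusion is stable under small changes of density. If $f^\circ$ is replaced by a density $f'$, the law of the sample changes by at most $n\int|f'-f^\circ|$ in total variation. Also $\mathrm{ISE}(\kappa)^{1/2}$ changes by at most $\{\int(f'-f^\circ)^2\}^{1/2}$, for every $\kappa$ and every sample. So (5.16) yields $\varepsilon>0$ such that every density $f'$ with $|f'-f^\circ|\le\varepsilon f_c$ satisfies

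$$
P_{f'}\{\mathrm{ISE}(\tilde\kappa)/\mathrm{ISE}^*\ge1+\lambda\ \text{at sample size }n\}\ge\tfrac12, \tag{5.17}
$$

where the errors are measured from $f'$.

Start with $f^{(0)}=f_c$, $n_0=0$ and $\varepsilon_0=\frac12$. Given $f^{(k)}$, use the construction above to obtain a density $f^{(k+1)}$, a sample size $n_{k+1}>n_k$ and a tolerance $\varepsilon_{k+1}$. Take the perturbation so small that

$$
|f^{(k+1)}-f^{(k)}|\le2^{-k-1}\min(\varepsilon_0,\ldots,\varepsilon_k)\,f_c .
$$

Every $f^{(k)}$ then lies in $\mathcal F$ and has $\omega\ge1/c$, so the induction continues.

By dominated convergence, the limit $f'$ of the $f^{(k)}$ is a density in $\mathcal F$. It satisfies $|f'-f^{(k)}|\le\varepsilon_kf_c$ for every $k$. Thus (5.17) holds for $f'$ at each $n_k$ with $k\ge1$, which contradicts almost sure optimality at $f'$. ∎
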